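# Composite Adaptive Density Functions: Convex Synthesis of Safe, Almost Globally Convergent Adaptive Controllers on a Compact Safe Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive control barrier functions keep an uncertain system safe, but they need not bring it to its goal, and the conditions used to design them are not convex. This paper addresses both problems by replacing the composite energy of adaptive control with a composite density. We consider smooth systems that are affine in a convexly constrained input and in a constant unknown parameter from a known ball. The uncertainty may be unmatched and may enter the input matrix. The safe set is compact, and one barrier function is strictly valid for every parameter value. The goal is either a ball or an equilibrium whose linearization is stabilizable for every parameter value. Adding a divergence term to the update law reduces the joint design of feedback and estimator to convex conditions. We prove three results. (i) Any solution of these conditions keeps every trajectory safe, up to arrival if the goal is a ball, and brings almost every trajectory to the goal, exponentially fast if the goal is an equilibrium. Neither excitation nor the state derivative is needed. (ii) A solution exists whenever every interior state can be steered safely to the goal with the parameter known. Under the Lie algebra rank condition, this is also necessary. (iii) For polynomial data and polyhedral input constraints, the conditions are solvable exactly when some member of an explicit family of semidefinite programs is feasible. An example shows that omitting the divergence term can trap an open set of initial conditions.

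## 1 Introduction

A control barrier function (CBF) certifies that a set of states can be kept invariant [1]. When the model contains unknown parameters, the certificate can be paired with an update law [2, 3]. Kamaldar [4] derives such a law from a composite energy, the sum of a logarithmic barrier, a control Lyapunov function (CLF), and a parameter-error term. The singular logarithm allows the barrier inequality to be enforced for the estimated model alone, with no robustness margin and no persistence of excitation. That work aims to recover what an exact-model controller can do. Its guarantee on the state, however, is ultimate boundedness, and its analysis assumes unconstrained inputs. This leaves a basic question. If a task can be completed safely for each known parameter value, can one adaptive controller complete it, and can that controller be computed?

The first difficulty is deadlock. Even with a known model, obstacles prevent global stabilization by continuous static feedback [5], and CBF filters can create stable undesired equilibria [6]. One therefore asks for convergence from almost every initial condition. A decreasing energy does not carry this property over to an adaptive loop, because a wrong estimate can turn a saddle into an attractor. Verginis and Dimarogonas [7] obtain almost global adaptive navigation for fully actuated second-order robots in sphere and star worlds by analyzing each critical point. Casau et al. [8] use hybrid feedback.

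The second difficulty is synthesis. With unmatched uncertainty, the certificate usually depends on the estimate. The adaptive CLF and CBF inequalities then refer to a modified system that contains the certificate itself [2, 3, 9], and they are not convex. Lopez and Slotine [10] avoid the modification by adjusting the gain online, but the search for certificate and feedback remains bilinear. Liu et al. [11] treat it by alternation from a feasible initial guess. Other designs start from given Lyapunov functions or backup controllers and use triggered identification or estimation-error bounds [12–14].

For known models, both difficulties have a common remedy. Rantzer's density functions [15] certify almost global convergence and make feedback design convex [16]. They extend to safety and reachability [17], as do occupation measures [18]. Moyalan et al. [19] handle model error in this framework through a worst-case margin. To our knowledge, no adaptive version of this convex theory has been given.

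This paper provides one. We read the exponential of the negative composite energy as a density on the joint space of states and estimates. We then choose the update law so that the unknown parameter cancels from the growth rate of the mass carried by the flow. The resulting law has the form of the barrier and Lyapunov terms of [4], plus the divergence of the regressor.

The results concern smooth control-affine systems with linear parametric uncertainty, under assumptions (A1)–(A3) below: a known parameter ball, a compact safe set with a common strict barrier, and stabilizable linearizations if the goal is a point. Theorem 1 shows that convex conditions imply safety of every trajectory up to arrival, and arrival or convergence of almost every trajectory. Theorem 2 shows that known-parameter steerability implies these conditions, and is equivalent to them under a rank condition. Theorem 3 reduces them to semidefinite programs for polynomial data and polyhedral input sets. Corollary 1 allows an unknown drift at the goal when the input matrix and a local CLF are known.

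Several ingredients are borrowed. The convexifying change of variables and the singular weight at the goal come from [15, 16]. Building a density by transporting mass along trajectories is standard [17, 18]. Our cancellation has the same algebra as generalized Nosé–Hoover thermostats [20, 21], which are designed to preserve a prescribed distribution. Bregman divergences are an established way to confine estimates [22], and dominating the parameter dependence of a certificate by slow adaptation is classical (see [23]).

Section 2 states the problem, Section 3 gives the design, and Section 4 contains the theorems. Section 5 compares the design with Lyapunov-based adaptation, Section 6 works out two examples, and Section 7 concludes.

**Notation.** Smooth means $C^\infty$, and "almost every" refers to Lebesgue measure. We write $\mathcal B_\delta\triangleq\{x:\|x\|<\delta\}$ and $\Theta_R\triangleq\{\theta\in\mathbb R^p:\|\theta\|\le R\}$. Without a subscript, the gradient and divergence of a function of $(x,\theta)$ are taken in $x$. The divergence of a closed-loop field includes the derivative of the feedback.

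## 2 Problem Formulation

Consider the system $\dot x=b(x,u,\theta_*)$, where

$$
b(x,u,\theta)\triangleq b_0(x,u)+\sum_{i=1}^p\theta_i\,b_i(x,u),\qquad b_i(x,u)\triangleq f_i(x)+G_i(x)u. \tag{1}
$$

The state $x\in\mathbb R^n$ is measured, the maps $f_i$ and $G_i$ are known and smooth, and $\theta_*$ is constant and unknown. The model in [4] has $G_1=\dots=G_p=0$. The input set $\mathcal U\subseteq\mathbb R^m$ is closed and convex, with $0\in\operatorname{Int}\mathcal U$. An input is *admissible* if it is measurable, locally bounded, and $\mathcal U$-valued.

Let $h$ be smooth, and let the safe set $\mathcal C\triangleq\{h\ge0\}$ be compact. Write $\operatorname{Int}\mathcal C\triangleq\{h>0\}$ and $\operatorname{bd}\mathcal C\triangleq\{h=0\}$. Fix a goal radius $\varepsilon\ge0$ such that $h(x)>0$ whenever $\|x\|\le\varepsilon$. We make the following assumptions.

**(A1)** $\theta_*\in\Theta\triangleq\Theta_{\theta_{\max}}$, where $\theta_{\max}$ is known.

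**(A2)** For all $\theta\in\Theta$ and $x\in\operatorname{bd}\mathcal C$, there exists $u\in\mathcal U$ such that $\nabla h(x)^{\rm T}b(x,u,\theta)>0$.

**(A3)** If $\varepsilon=0$, then $f_0(0)=\dots=f_p(0)=0$, and for all $\theta\in\Theta$ the linearization $(A(\theta),B(\theta))$ of (1) at $(x,u)=(0,0)$ is stabilizable.

The input in (A2) and the stabilizing gain in (A3) may depend on $\theta$. No CLF is assumed.

**Definition 1.** If $\varepsilon>0$, a trajectory *reaches the goal* if it enters $\mathcal B_\varepsilon$ without having left $\operatorname{Int}\mathcal C$. If $\varepsilon=0$, it reaches the goal if it stays in $\operatorname{Int}\mathcal C$ and converges to the origin. A state is *$\theta$-steerable* if some admissible input makes the solution of $\dot x=b(x,u,\theta)$ from that state reach the goal.

Steerability describes what a planner can do with the exact model. Our objective is to match it with one feedback and one $p$-dimensional update law.

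## 3 Composite Adaptive Density Functions

Fix constants $R>\theta_{\max}$, $a>n$, and $\gamma>0$. To keep the estimate in $\operatorname{Int}\Theta_R$, let $\Phi(\theta)\triangleq-\frac12\ln(R^2-\|\theta\|^2)$. The inverse of its Hessian is

$$
M(\theta)\triangleq(R^2-\|\theta\|^2)\Big(I_p-\frac{2\theta\theta^{\rm T}}{R^2+\|\theta\|^2}\Big).
$$

The map $\hat\theta\mapsto\eta\triangleq\nabla\Phi(\hat\theta)=\hat\theta/(R^2-\|\hat\theta\|^2)$ is a diffeomorphism from $\operatorname{Int}\Theta_R$ onto $\mathbb R^p$, and $\partial\hat\theta/\partial\eta=M(\hat\theta)$. With $\tilde\theta\triangleq\hat\theta-\theta_*$, define the Bregman divergence

$$
D\triangleq\Phi(\theta_*)-\Phi(\hat\theta)+\eta^{\rm T}\tilde\theta .
$$

Let $\kappa_0\triangleq(R-\theta_{\max})/2$. There is a constant $\kappa_1$, independent of $\theta_*\in\Theta$, such that

$$
\nabla_\eta D=\tilde\theta,\qquad D\ge\max\{0,\ \kappa_0\|\eta\|-\kappa_1\}. \tag{2}
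$$

The identity follows by differentiation. For the inequality, convexity gives $D\ge\Phi(\theta_*)-\Phi(\vartheta)+\eta^{\rm T}(\vartheta-\theta_*)$ for all $\vartheta\in\operatorname{Int}\Theta_R$. Take $\vartheta=\theta_*$ and $\vartheta=\theta_*+\kappa_0\eta/\|\eta\|$.

Next, write $x=r\omega$ with $r=\|x\|$, and define the compact set

$$
\mathcal K\triangleq\{(\omega,r,\theta):\ \|\omega\|=1,\ r\ge\varepsilon,\ h(r\omega)\ge0,\ \theta\in\Theta_R\}.
$$

The design variables are a scalar function $w$ and an $\mathbb R^m$-valued function $v$ of $(\omega,r,\theta)$, both smooth near $\mathcal K$. They determine a density, an input flux, and a feedback:

$$
\rho\triangleq h\,r^{-a}w,\qquad \xi\triangleq h\,r^{1-a}v,\qquad k\triangleq rv/w .
$$

Thus $\xi=\rho k$. Regarding these as functions of $(x,\theta)$, define

$$
d_i\triangleq\nabla\cdot(\rho f_i+G_i\xi)\quad(0\le i\le p),\qquad d\triangleq[d_1\ \cdots\ d_p]^{\rm T},
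$$

$$
s_0\triangleq d_0+\theta^{\rm T}d,\qquad s\triangleq s_0-\gamma\operatorname{tr}\Big(M\frac{\partial d}{\partial\theta}\Big). \tag{3}
$$

All of $d_i$, $s_0$, and $s$ are linear in $(w,v)$.

Polar coordinates make the singularity at the origin harmless. Let $Y_i\triangleq w f_i(r\omega)/r+G_i(r\omega)v$. This function is smooth near $\mathcal K$, because $f_i(0)=0$ when $\varepsilon=0$. We have $\rho f_i+G_i\xi=r^{1-a}hY_i$, and for any smooth vector function $Y$ of $(\omega,r,\theta)$,

$$
r^a\,\nabla\cdot(r^{1-a}Y)=(1-a)\,\omega^{\rm T}Y+r\,\omega^{\rm T}\frac{\partial Y}{\partial r}+\operatorname{tr}\Big((I_n-\omega\omega^{\rm T})\frac{\partial Y}{\partial\omega}\Big). \tag{4}
$$

Hence $r^ad_i$, $r^as_0$, and $r^as$ extend smoothly to $\mathcal K$, including $r=0$.

**Definition 2.** The pair $(w,v)$ is an *adaptive density certificate* with constants $(a,R,\gamma)$ if the following hold on $\mathcal K$:

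- **(C1)** $w>0$ and $rv/w\in\operatorname{Int}\mathcal U$.
- **(C2)** $\nabla h^{\rm T}\big(Y_0+\sum_{i=1}^p\theta_iY_i\big)>0$ wherever $h=0$.
- **(C3)** $r^as>0$.

For fixed constants, the certificates form a convex cone. Since $b_i(x,k)=rY_i/w$, condition (C2) is the barrier condition for the estimated model, with no uncertainty margin.

Given a certificate, the controller is

$$
u=k(x,\hat\theta),\qquad \dot{\hat\theta}=\gamma M(\hat\theta)\,\tau(x,\hat\theta),\qquad \tau\triangleq-d/\rho . \tag{5}
$$

Equivalently, $\dot\eta=\gamma\tau$. Expanding the divergence gives

$$
\tau_i=-\frac{\nabla h^{\rm T}b_i(x,k)}{h}+\nabla(a\ln r-\ln w)^{\rm T}b_i(x,k)-\nabla\cdot b_i(x,k). \tag{6}
$$

The first two terms correspond to the barrier and CLF terms of [4]. The third is the addition.

In the coordinates $z=(x,\eta)$, the closed-loop vector field is $Z\triangleq(b(x,k,\theta_*),\gamma\tau)$ on

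$$
\Omega\triangleq\{x\in\operatorname{Int}\mathcal C:\|x\|>\varepsilon\}\times\mathbb R^p .
$$

Define the *composite density* $\rho_{\rm c}\triangleq\rho(x,\hat\theta)\,e^{-D/\gamma}$. Its negative logarithm is a composite energy, namely the sum of $-\ln h$, the goal term $a\ln r-\ln w$, and the error term $D/\gamma$. The next lemma is the basis of the paper.

**Lemma 1.** *For every $\theta_*\in\Theta$,*

$$
\nabla_z\cdot(\rho_{\rm c}Z)=\frac{s(x,\hat\theta)}{\rho(x,\hat\theta)}\,\rho_{\rm c}. \tag{7}
$$

*Proof.* Since $D$ does not depend on $x$, the divergence in $x$ is $e^{-D/\gamma}(d_0+\theta_*^{\rm T}d)$. By (2) and (5), the divergence in $\eta$ is

$$
-\gamma\,\nabla_\eta\cdot\big(e^{-D/\gamma}d\big)=e^{-D/\gamma}\Big(\tilde\theta^{\rm T}d-\gamma\operatorname{tr}\Big(M\frac{\partial d}{\partial\theta}\Big)\Big).
$$

Since $\theta_*+\tilde\theta=\hat\theta$, the sum is $e^{-D/\gamma}s(x,\hat\theta)$. ∎

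**Remark 1.** Both $\rho_{\rm c}$ and $Z$ depend on $\theta_*$, but the growth rate $s/\rho$ does not. For an arbitrary update direction $\tau(x,\hat\theta)$, the same calculation leaves the term $\theta_*^{\rm T}(d/\rho+\tau)$ in that rate. Thus (5) is the only such law that achieves the cancellation.

## 4 Closed-Loop Analysis

We first show that a certificate solves the problem, then that certificates exist, and finally that they can be found by semidefinite programming.

Let $T\triangleq\inf\{t\ge0:\|x(t)\|<\varepsilon\}$, so that $T=\infty$ if $\varepsilon=0$. If $\varepsilon>0$, then (C1) persists for $r$ slightly below $\varepsilon$, so the controller remains defined and admissible as the state enters $\mathcal B_\varepsilon$. Let $\nu$ be the measure on $\Omega$ with density $\rho_{\rm c}$. It has the same null sets as Lebesgue measure.

**Theorem 1.** *Assume (A1) and (A3), and let $(w,v)$ be a certificate. Then $c\triangleq\inf_\Omega s/\rho$ is positive, and there exists $N>0$ such that the following hold for the closed loop (1), (5) and every $\theta_*\in\Theta$.*

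1. *From every initial condition in $\Omega$, the solution exists for all finite $t\le T$ and satisfies $h(x(t))>0$, $u(t)\in\mathcal U$, and $\|\hat\theta(t)\|<R$.*

2. *For all $t\ge0$ and all positive $\delta\ge\varepsilon$,*
$$
\nu\big\{z(0)\in\Omega:\ T\ge t,\ \|x(t)\|\ge\delta\big\}\le N\delta^{\,n-a}e^{-ct}. \tag{8}
$$

3. *From almost every initial condition in $\Omega$, the trajectory reaches the goal. If $\varepsilon=0$, then for almost every initial condition, $\inf_th(x(t))>0$, the signals $u$ and $\dot{\hat\theta}$ are bounded, and*
$$
\limsup_{t\to\infty}\frac{\ln\|x(t)\|}{t}\le-\frac{c}{a-n}. \tag{9}
$$

*Proof.* Since $s/\rho=r^as/(hw)$ and $\mathcal K$ is compact, (C3) gives $c>0$.

To prove part 1, let $\psi_i\triangleq\nabla h^{\rm T}b_i(x,k)$ and $\psi\triangleq[\psi_1\ \cdots\ \psi_p]^{\rm T}$. The product rule gives $\tau=-\psi/h+\beta$, where $\beta_i\triangleq-r^a\nabla\cdot(r^{1-a}Y_i)/w$ is bounded on $\mathcal K$ by (4). Following the barrier argument of [4], consider $E\triangleq-\ln h+D/\gamma$. By (2),

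$$
\dot E=-\frac{\psi_0+\theta_*^{\rm T}\psi}{h}+\tilde\theta^{\rm T}\tau=-\frac{\psi_0+\hat\theta^{\rm T}\psi}{h}+\tilde\theta^{\rm T}\beta .
$$

By (C2) and compactness, the last numerator is positive whenever $h$ is small enough. Hence $\dot E\le L$ for some constant $L$. Since $D\ge0$, we obtain $h(x(t))\ge e^{-E(0)-Lt}$. Since $h$ is bounded above, (2) shows that $\eta$ is bounded on bounded time intervals. Finally, $b_i(x,k)=rY_i/w$ implies, after enlarging $L$, that

$$
\|\dot x\|\le L\|x\|, \tag{10}
$$

so $x$ cannot reach the origin in finite time. On bounded intervals within $[0,T]$, the solution therefore stays in a compact set on which $Z$ is smooth. Together with (C1), this proves part 1.

To prove part 2, let $\Xi_t$ be the flow of $Z$, and let $\mathcal A$ be the set in (8), which is relatively closed in $\Omega$. For $z\in\mathcal A$ and $0\le t'\le t$, put

$$
J(t')\triangleq\rho_{\rm c}(\Xi_{t'}(z))\,\det\frac{\partial\Xi_{t'}}{\partial z}(z).
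$$

Liouville's formula and Lemma 1 give $\dot J=(s/\rho)J\ge cJ$, so $J(t)\ge e^{ct}\rho_{\rm c}(z)$. The flow is injective, and a change of variables yields

$$
e^{ct}\nu(\mathcal A)\le\int_{\Xi_t(\mathcal A)}\rho_{\rm c}\,dz\le\max_{\mathcal K}(hw)\int_{\|x\|\ge\delta}\|x\|^{-a}dx\int_{\mathbb R^p}e^{-D/\gamma}d\eta .
$$

The first integral on the right is a constant times $\delta^{n-a}$, because $a>n$. The second is bounded uniformly in $\theta_*$ by (2). This proves (8).

To prove part 3 for $\varepsilon>0$, take $\delta=\varepsilon$ and let $t\to\infty$, which gives $\nu\{T=\infty\}=0$. For $\varepsilon=0$, let $0<\lambda<c/(a-n)$. By (8),

$$
\sum_{j=1}^\infty\nu\{\|x(j)\|\ge e^{-\lambda j}\}\le N\sum_{j=1}^\infty e^{-(c-\lambda(a-n))j}<\infty .
$$

By the Borel–Cantelli lemma, almost every solution satisfies $\|x(j)\|<e^{-\lambda j}$ for all large $j$. Inequality (10) controls the intermediate times, and letting $\lambda\uparrow c/(a-n)$ along a sequence gives (9). Along a convergent solution, $h$ is positive and tends to $h(0)>0$, so it is bounded away from zero. Hence $\tau$ and $\dot{\hat\theta}$ are bounded. The feedback $k$ is bounded on $\mathcal K$. ∎

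**Remark 2.** Let $\varepsilon>0$, and let $z(0)$ be random with probability density at most $\Lambda\rho_{\rm c}$. Integrating (8) gives $\mathbb E[T]\le\big(1+\ln(\Lambda N\varepsilon^{n-a})\big)/c$. The initial parameter error enters this bound through $\ln\Lambda$ and does not affect the rate $c$.

We now turn to existence. The first step treats a single known parameter. Call a pair $(\mu,\zeta)\in\mathbb R\times\mathbb R^m$ *admissible* if it is zero, or if $\mu>0$ and $\zeta/\mu\in\operatorname{Int}\mathcal U$. Nonnegative combinations of admissible pairs are admissible.

**Lemma 2.** *Assume (A2). Let $\theta\in\Theta$, and let $\delta>0$ be such that $h>0$ on the closure of $\mathcal B_\delta$. Suppose that, for the model $\theta$, every point of $\operatorname{Int}\mathcal C$ can be steered into $\mathcal B_\delta$ within $\operatorname{Int}\mathcal C$ by an admissible input. Then there exist smooth functions $\mu(x)$ and $\zeta(x)$, pointwise admissible and vanishing near the origin, such that with $(\rho,\xi)=(h\mu,h\zeta)$,*

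$$
\mu>0\quad\text{and}\quad d_0+\theta^{\rm T}d>0\qquad\text{on }\mathcal C\setminus\mathcal B_\delta. \tag{11}
$$

*Proof.* First, consider the boundary. For $y\in\operatorname{bd}\mathcal C$, (A2) provides $u_y\in\operatorname{Int}\mathcal U$ such that $\nabla h^{\rm T}b(x,u_y,\theta)>0$ on a small ball around $y$ that stays away from the origin. Let $g_y\ge0$ be smooth and supported in this ball, with $g_y(y)>0$. Finitely many sets $\{g_y>0\}$ cover $\operatorname{bd}\mathcal C$. Let $(\mu_{\rm b},\zeta_{\rm b})$ be the sum of the corresponding pairs $(g_y,g_yu_y)$. On $\operatorname{bd}\mathcal C$, this pair has

$$
d_0+\theta^{\rm T}d=\sum_y g_y\,\nabla h^{\rm T}b(x,u_y,\theta)>0 .
$$

By compactness, it satisfies both inequalities in (11) on $\{0\le h\le h_0\}$ for some $h_0>0$.

Next, let $y$ belong to the compact set $\mathcal S\triangleq\{h\ge h_0\}\setminus\mathcal B_\delta$. Steer $y$ into $\mathcal B_\delta$, and stop at a time $t_1$ before the trajectory can meet the origin. The trajectory lies in the open set $\mathcal O\triangleq\operatorname{Int}\mathcal C\setminus\{0\}$. Solutions of a control-affine system depend continuously on the input in $L^1$. After scaling and mollifying, we may therefore assume that the input $u$ is smooth and takes values in $\kappa\,\mathcal U\subseteq\operatorname{Int}\mathcal U$ for some $\kappa\in(0,1)$.

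Choose a smooth $g_0\ge0$ with $g_0(y)>0$. Take its support so small that, under this input, all trajectories starting there stay in $\mathcal O$ and end in $\mathcal B_\delta$. Let $g_t$ be the density obtained by transporting $g_0$ along these trajectories, so that

$$
\partial_tg_t+\nabla\cdot\big(g_t\,b(x,u(t),\theta)\big)=0 .
$$

Define

$$
\mu_y\triangleq\frac1h\int_0^{t_1}g_t\,dt,\qquad \zeta_y\triangleq\frac1h\int_0^{t_1}g_t\,u(t)\,dt .
$$

These functions are smooth with compact support in $\mathcal O$. They form an admissible pair because $\kappa\,\mathcal U$ is closed and convex, and $\mu_y>0$ wherever $g_0>0$. Integrating the transport equation shows that this pair has $d_0+\theta^{\rm T}d=g_0-g_{t_1}$, which equals $g_0\ge0$ outside $\mathcal B_\delta$.

Finitely many sets $\{g_0>0\}$ cover $\mathcal S$. The sum of the corresponding pairs satisfies the inequalities in (11) strictly on $\mathcal S$ and weakly on $\mathcal C\setminus\mathcal B_\delta$. Adding a sufficiently large multiple of this sum to $(\mu_{\rm b},\zeta_{\rm b})$ proves the lemma. ∎

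The following theorem is the main result.

**Theorem 2.** *Assume (A1)–(A3), and consider the following statements.*

- *(i) For every $\theta\in\Theta$, every state in $\operatorname{Int}\mathcal C$ is $\theta$-steerable.*
- *(ii) An adaptive density certificate exists for some $(a,R,\gamma)$.*
- *(iii) There is a controller with $p$ states, smooth on $\Omega$ and independent of $\theta_*$, with the following property. For every $\theta_*\in\Theta$, all solutions from $\Omega$ are safe and use admissible inputs up to time $T$, and almost all of them reach the goal.*
- *(iv) For every $\theta\in\Theta$, almost every state in $\operatorname{Int}\mathcal C$ is $\theta$-steerable.*

*Then (i) ⇒ (ii) ⇒ (iii) ⇒ (iv). If, for every $\theta\in\Theta$, the vector fields $\{b(\cdot,u,\theta):u\in\mathcal U\}$ satisfy the Lie algebra rank condition on $\operatorname{Int}\mathcal C\setminus\{0\}$, then all four statements are equivalent.*

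*Under (i), $R$ can be taken arbitrarily close to $\theta_{\max}$. If also $\varepsilon=0$, the certificate can be chosen so that $x=0$ is locally exponentially stable: for every $\hat\theta(0)\in\operatorname{Int}\Theta_R$ there is $\kappa>0$ such that, for all $\theta_*\in\Theta$ and all sufficiently small $x(0)\ne0$,*

$$
\|x(t)\|\le\kappa e^{-t/a}\|x(0)\|,\qquad t\ge0. \tag{12}
$$

*Proof.* Theorem 1 gives (ii) ⇒ (iii). Fubini's theorem gives (iii) ⇒ (iv), since the input generated by a successful closed-loop solution steers its initial state.

Assume (iv) and the rank condition, and let $x_0\in\operatorname{Int}\mathcal C\setminus\{0\}$. Krener's theorem [24] states that, under the rank condition, the set reachable from $x_0$ within any given neighborhood of $x_0$ has nonempty interior. Taking this neighborhood inside $\operatorname{Int}\mathcal C$, we reach a $\theta$-steerable state, so $x_0$ is $\theta$-steerable. The origin is trivially steerable. Thus (iv) ⇒ (i).

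Now assume (i). It suffices to find $a$, $R$, and $(w,v)$ such that

$$
\text{(C1) holds and } r^as_0>0\text{ on }\mathcal K. \tag{13}
$$

Indeed, where $h=0$ we have $r^as_0=r\nabla h^{\rm T}(Y_0+\sum_i\theta_iY_i)$, so (C2) follows. Moreover, $r^a(s-s_0)$ is $\gamma$ times a fixed continuous function on $\mathcal K$, so (C3) holds for all sufficiently small $\gamma$. Property (13) persists when $R$ is decreased.

*Step 1: away from the origin.* Let $\delta$ be a radius for which Lemma 2 applies to every parameter in $\Theta$. For $\vartheta\in\Theta$, let $(\mu^\vartheta,\zeta^\vartheta)$ be the resulting pair. Since $\mathcal C\setminus\mathcal B_\delta$ is compact, this pair satisfies (11) for all $\theta$ in a neighborhood of $\vartheta$.

Choose finitely many $\vartheta_j$ and smooth weights $\pi_j(\theta)\ge0$, supported in these neighborhoods, whose sum is positive on $\Theta$. The sum is then positive on $\Theta_R$ for some $R>\theta_{\max}$. Define

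$$
w^{\rm o}\triangleq r^a\sum_j\pi_j(\theta)\,\mu^{\vartheta_j}(x),\qquad v^{\rm o}\triangleq r^{a-1}\sum_j\pi_j(\theta)\,\zeta^{\vartheta_j}(x).
$$

These functions vanish near $r=0$, so they are smooth near $\mathcal K$. The pair $(w^{\rm o},rv^{\rm o})$ is admissible. The quantity $s_0$ is linear in $(w,v)$ and contains no derivative in $\theta$. Therefore $w^{\rm o}>0$ and $s_0^{\rm o}>0$ on $\mathcal K\cap\{r\ge\delta\}$.

If $\varepsilon>0$, take $\delta=\varepsilon$ and $a=n+1$. This proves (13). From here on, let $\varepsilon=0$.

*Step 2: near the origin.* Stabilizability is an open property, so it holds on $\Theta_{R_1}$ for some $R_1>\theta_{\max}$. Let $P(\theta)\succ0$ be the stabilizing solution of

$$
A^{\rm T}P+PA-PBB^{\rm T}P+I_n=0 .
$$

It is smooth in $\theta$ by the implicit function theorem, since the derivative of the equation in $P$ is the Lyapunov operator of a Hurwitz matrix. Put $K\triangleq-B^{\rm T}P$ and $V\triangleq x^{\rm T}P(\theta)x$. By compactness, there exist $\lambda,L,\ell>0$ such that, whenever $\theta,\theta'\in\Theta_{R_1}$ and $V(x,\theta)\le2\ell$,

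$$
\begin{gathered}
h(x)>0,\qquad K(\theta)x\in\operatorname{Int}\mathcal U,\\
\nabla V^{\rm T}b(x,K(\theta)x,\theta)\le-2\lambda V,\qquad |\nabla\cdot b(x,K(\theta)x,\theta')|\le L .
\end{gathered} \tag{14}
$$

Fix an integer $a>n$ with $a\lambda\ge2L+2$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,\ell]$ and to $0$ on $[2\ell,\infty)$. Set $\rho^{\rm i}\triangleq\chi(V)V^{-a/2}$ and $\xi^{\rm i}\triangleq\rho^{\rm i}Kx$. This corresponds to

$$
w^{\rm i}=\chi(V)\,(\omega^{\rm T}P\omega)^{-a/2}/h,\qquad v^{\rm i}=w^{\rm i}K\omega,
$$

which are smooth near $\mathcal K$, with $(w^{\rm i},rv^{\rm i})$ admissible. Writing $b=b(x,Kx,\theta)$, we obtain from (14) that

$$
s_0^{\rm i}=\rho^{\rm i}\Big(\nabla\cdot b-\frac a2\,\frac{\nabla V^{\rm T}b}{V}\Big)+\chi'(V)V^{-a/2}\,\nabla V^{\rm T}b\ \ge\ (a\lambda-L)\rho^{\rm i}\ \ge\ \rho^{\rm i}.
$$

Choose $\delta>0$ such that $V\le\ell$ for $\|x\|\le\delta$ and $\theta\in\Theta_{R_1}$. Then $w^{\rm i}$ and $r^as_0^{\rm i}$ are nonnegative everywhere and bounded away from zero for $r\le\delta$.

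*Step 3: superposition.* Apply Step 1 with these $a$ and $\delta$, and take $R\le R_1$. The function $r^as_0^{\rm o}$ is bounded on $\mathcal K$ and positive for $r\ge\delta$. Hence $(w^{\rm o},v^{\rm o})+N_1(w^{\rm i},v^{\rm i})$ satisfies (13) for large $N_1$. This proves (ii).

*Step 4: local stability.* Choose $\delta'\in(0,\delta)$ such that $w^{\rm o}$ and $v^{\rm o}$ vanish for $r\le\delta'$. For $0<\|x\|<\delta'$, we have $k=K(\hat\theta)x$ and

$$
\tau_i=\frac a2\,\frac{\nabla V^{\rm T}b_i(x,k)}{V}-\nabla\cdot b_i(x,k).
$$

This is bounded independently of $\gamma$, because $b_i(x,k)=O(\|x\|)$. The function $W\triangleq\frac a2\ln V(x,\hat\theta)+D/\gamma$ satisfies

$$
\dot W=\frac a2\,\frac{\nabla V^{\rm T}b(x,k,\hat\theta)}{V}-\sum_{i=1}^p\tilde\theta_i\,\nabla\cdot b_i(x,k)+\frac{a\gamma}{2}\,\frac{(\nabla_\theta V)^{\rm T}M\tau}{V}.
$$

The middle sum is the difference of two divergences bounded in (14). The last fraction is bounded independently of $\gamma$. Thus $\dot W\le-a\lambda+2L+O(\gamma)\le-1$ for small $\gamma$. Since $D\ge0$,

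$$
V(t)\le V(0)\exp\Big(\frac{2D(0)}{a\gamma}-\frac{2t}{a}\Big)
$$

as long as $\|x\|<\delta'$. The value $D(0)$ is bounded over $\theta_*\in\Theta$, and $V$ is uniformly comparable to $\|x\|^2$. For small $x(0)$, the solution therefore never leaves $\mathcal B_{\delta'}$, and (12) follows. ∎

**Remark 3.** Any controller that succeeds from almost every state implies (iv), even if it is discontinuous, has unlimited memory, or is told $\theta_*$. Under (A1)–(A3) and the rank condition, no such controller solves the problem for a plant on which the convex conditions (C1)–(C3) have no solution.

We next give a finite-dimensional form of the conditions. Suppose that $f_i$, $G_i$, and $h$ are polynomial, and that $\mathcal U=\{u:c_j^{\rm T}u\le1\text{ for all }j\}$ for finitely many vectors $c_j$, possibly none. Let $\iota=1$ if $\varepsilon>0$, and $\iota=0$ otherwise. For polynomial $(w,v)$, formula (4) shows that

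$$
w,\qquad w-r\,c_j^{\rm T}v,\qquad (R^2+\|\theta\|^2)\,r^{a+\iota}s,\qquad r\,\nabla h^{\rm T}\Big(Y_0+\sum_{i=1}^p\theta_iY_i\Big) \tag{15}
$$

are polynomials in $(\omega,r,\theta)$, with coefficients linear in those of $(w,v)$. Conditions (C1)–(C3) say that the last one is positive on $\mathcal K\cap\{h=0\}$ and the others are positive on $\mathcal K$.

Describe each of these two sets by polynomial inequalities $g_l\ge0$, including a redundant Euclidean ball constraint. Let $\mathrm{SDP}(a,R,\gamma,q)$ require every polynomial in (15) to have the form

$$
1+\sigma_0+\sum_l\sigma_lg_l,
$$

where the $\sigma_l$ are sums of squares and all unknown polynomials have degree at most $2q$. This is a semidefinite feasibility problem.

**Theorem 3.** *Assume (A1)–(A3), with polynomial data and polyhedral $\mathcal U$. Every solution of $\mathrm{SDP}(a,R,\gamma,q)$ is a certificate. Conversely, if a certificate with constants $(a,R,\gamma)$ exists, then this program is feasible for all large $q$. In particular, statement (i) of Theorem 2 implies feasibility for some integers $a,q$ and rationals $R,\gamma$. Under the rank condition, feasibility for some such tuple is equivalent to (i).*

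*Proof.* The first claim is immediate. For the converse, extend $(w,v)$ by a cutoff and approximate it on $\mathcal K$ by polynomials, together with its derivatives up to order two. The functions in (15) depend continuously on these derivatives and are positive on compact sets. They therefore remain positive, and after scaling $(w,v)$ they exceed $1$.

Putinar's theorem [25] states that a polynomial that is positive on $\{g_l\ge0\text{ for all }l\}$, where one $g_l$ is a ball constraint, equals $\sigma_0+\sum_l\sigma_lg_l$ for some sums of squares $\sigma_l$. Applying it to each polynomial in (15) minus $1$ gives feasibility.

The remaining claims follow from Theorem 2 and its proof, in which $a$ is an integer and $R$ and then $\gamma$ can be decreased to rational values. ∎

Assumption (A3) excludes an unknown drift at the goal, such as a constant wind. That case is covered when, as in [4], the input matrix and a CLF are known. The CLF is needed only near the goal, and the level $5$ below is a normalization.

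**Corollary 1.** *Let $\varepsilon=0$ and $G_1=\dots=G_p=0$. Assume (A1), (A2), and statement (i) of Theorem 2. In place of (A3), assume that there exist $R_1>\theta_{\max}$, $\lambda>0$, a smooth positive definite $V(x)$ with $\mathcal N\triangleq\{V\le5\}\subset\operatorname{Int}\mathcal C$, and a smooth $k_0:\mathcal N\times\Theta_{R_1}\to\mathcal U$ such that*

$$
\nabla V^{\rm T}b(x,k_0(x,\theta),\theta)\le-\lambda V\qquad\text{on }\mathcal N\times\Theta_{R_1}.
$$

*Then there is a controller with $p$ states, smooth on $\operatorname{Int}\mathcal C\times\mathbb R^p$, with the following property. For every $\theta_*\in\Theta$, all solutions satisfy $h>0$ and $u\in\mathcal U$ for all $t\ge0$, and almost all solutions satisfy $x(t)\to0$.*

*Proof.* Choose $\delta>0$ and $\ell\in(0,1)$ such that $V<1$ on the closure of $\mathcal B_\delta$ and $\{V\le\ell\}\subset\mathcal B_\delta$. Let $\phi_i\triangleq\nabla V^{\rm T}f_i$ for $1\le i\le p$, let $\kappa\triangleq\lambda\ell/(2R_1)$, and define

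$$
k_{\rm r}(x)\triangleq k_0\Big(x,\ R_1\phi\big/\sqrt{\|\phi\|^2+\kappa^2}\Big).
$$

Since $\|\phi\|^2/\sqrt{\|\phi\|^2+\kappa^2}\ge\|\phi\|-\kappa$, we have, for all $\theta\in\Theta_{R_1}$,

$$
\nabla V^{\rm T}b(x,k_{\rm r},\theta)\le-\lambda V+R_1\kappa\le-\lambda V/2\qquad\text{on }\{\ell\le V\le5\}. \tag{16}
$$

For $j=1,2,3$, let $\chi_j$ be a smooth nonincreasing function of $V$, equal to $1$ for $V\le j$ and to $0$ for $V\ge j+1$. The substitution $u=\chi_3k_{\rm r}+(1-\chi_3)u'$, with $u'\in\mathcal U$, gives a new system of the form (1) that satisfies (A2). For each $\theta\in\Theta$, every interior state of this system can be steered into $\mathcal B_\delta$: use the original input until $V\le5$, and then use $u'=k_{\rm r}$. Theorem 2 with goal radius $\delta$ provides a certificate with $R\le R_1$, and hence a pair $(k,\tau)$. Apply

$$
u=\chi_1k_0(x,\hat\theta)+(\chi_3-\chi_1)k_{\rm r}+(1-\chi_3)k,\qquad \dot\eta=\gamma\big(\chi_2\phi+(1-\chi_2)\tau\big).
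$$

This controller is smooth and $\mathcal U$-valued. On $\{V\ge3\}$ it coincides with (5) for the new system. By Theorem 1, every solution exists and is safe while $V>3$, and almost every solution reaches $\{V\le3\}$.

On $\{2\le V\le3\}$ we have $u=k_{\rm r}$, and on $\{V\le3\}$ the rate $\dot\eta$ is bounded. By (16), a solution that reaches $\{V\le3\}$ exists for all time, enters $\{V\le2\}$, and stays there. In that set, $\dot\eta=\gamma\phi$, and $u$ is a convex combination of $k_0$ and $k_{\rm r}$ in which $k_{\rm r}$ appears only for $V\ge1$. Therefore

$$
\frac{d}{dt}\big(V+D/\gamma\big)=\nabla V^{\rm T}b(x,u,\hat\theta)\le-\lambda V/2 .
$$

Thus $V$ is integrable in time. Since $\dot V$ is bounded, Barbalat's lemma gives $x(t)\to0$. ∎

## 5 Comparison with Lyapunov-Based Adaptation

The classical design condition is a limit of (C3). Suppose that the input matrix is known, write $F\triangleq[f_1\ \cdots\ f_p]$, and replace $M$ by $I_p$. Fix smooth functions $W(x,\theta)$ and $k(x,\theta)$ and a gain $\Gamma>0$. Substituting $\rho=e^{-\kappa W}$ and $\gamma=\Gamma/\kappa$ into (3) and (5) gives, pointwise as $\kappa\to\infty$,

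$$
\frac{s}{\kappa\rho}\to-\nabla W^{\rm T}\Big(f_0+G_0k+F\big(\theta+\Gamma\nabla_\theta W\big)\Big),\qquad \gamma\tau\to\Gamma F^{\rm T}\nabla W .
$$

These limits are the adaptive CLF expression and update law of Krstić and Kokotović [9]. The product of $\nabla W$ and $\nabla_\theta W$, which makes their condition nonconvex, comes from the linear trace term in (3).

The divergence term disappears in this limit, and with it the ability to handle obstacles. If $\operatorname{Int}\mathcal C$ is an annulus and $W$ blows up at its boundary, then $W(\cdot,\theta)$ has a critical point other than its minimum. The limiting expression vanishes there and cannot be strictly positive. Condition (C3) can still hold, as Example 1 shows.

**Remark 4.** The small gain in Theorem 2 serves only to dominate derivatives in $\theta$. If the input matrix is known and $\rho$ does not depend on $\theta$, then $\partial d/\partial\theta=0$ and $s=s_0$. Every $\gamma>0$ is then allowed, and $c$ equals the uniform rate that the same density certifies for the exact-model loops.

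Table 1 summarizes the closest designs. Some of them allow the safe set to depend on the estimate, which the present design does not.

**Table 1.** Comparison of design methods.

| Method | Treatment of uncertainty | Design step | Convergence among obstacles |
|---|---|---|---|
| Adaptive CBFs [2, 3, 10, 11] | Adaptive | Nonconvex search | Not certified by the barrier |
| Composite adaptive CBF [4] | Adaptive | CBF and CLF given | Ultimate boundedness |
| Adaptive navigation [7] | Adaptive, fully actuated robots | Explicit | Almost global |
| Control density [19] | Worst-case margin | Convex | Almost everywhere |
| This paper, under (A1)–(A3) | Adaptive, unmatched allowed | Convex for fixed $(a,R,\gamma)$, barrier given | Almost global |

## 6 Examples

Both examples are verified analytically.

**Example 1.** *A deadlock created by a wrong estimate.* A planar robot moves around a circular obstacle centered at $x_{\rm o}=(-\sqrt3,0)$. Let $\alpha$ be the polar angle about $x_{\rm o}$, and let $y\triangleq(\|x-x_{\rm o}\|^2-3)/2$. These coordinates preserve area, so divergences can be computed in them. The goal $x=0$ is $(\alpha,y)=(0,0)$, and $h=1-y^2$ defines an annulus. On a neighborhood of the annulus, let

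$$
\dot\alpha=u_1+\theta_*\sin\alpha,\qquad \dot y=u_2,\qquad \mathcal U=\mathbb R^2,\qquad\theta_{\max}=3 .
$$

Take $a=4$ and

$$
V=1-\cos\alpha+y^2,\qquad \rho=h/V^2,\qquad k=\big(-(1+\hat\theta)\sin\alpha,\ -y/2\big).
$$

The function $V$ has a nondegenerate minimum at the goal, and $k$ vanishes there. Hence $w=(r^2/V)^2$ and $v=wk/r$ are smooth near $\mathcal K$, and (C1) holds. Condition (C2) holds because $\dot h=y^2$. By Remark 4, $s=s_0$, and differentiation gives

$$
V^2s=y^2+h\Big(2\,\frac{\sin^2\alpha+y^2}{V}-\cos\alpha-\frac12\Big).
$$

The ratio $(\sin^2\alpha+y^2)/V$ is at least $\min\{1,1+\cos\alpha\}$, so the bracket is at least $1/2$. Thus $V^2s\ge y^2+h/2\ge1/2$. Condition (C3) holds for all $R$ and $\gamma$, with $c\ge1/2$. The closed loop is

$$
\dot\alpha=-(1+\tilde\theta)\sin\alpha,\qquad \dot y=-\frac y2,\qquad \dot{\hat\theta}=\gamma M(\hat\theta)\Big(\frac{2\sin^2\alpha}{V}-\cos\alpha\Big). \tag{17}
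$$

By Theorem 1, almost every solution converges to the goal with exponential rate at least $1/4$.

Now keep the feedback and let $\theta_*=3$. Replace the update law by any function of $(x,\hat\theta)$ that is Lipschitz near $(\alpha,y,\hat\theta)=(\pi,0,0)$ and vanishes where the regressor $\sin\alpha$ vanishes. This covers (17) without the term $-\cos\alpha$. It also covers the update law of [4], including its prediction-error term, for any smooth CLF and any gains. The comparison concerns that update law with the present feedback, not the quadratic program of [4].

Put $\alpha'=\alpha-\pi$, so that $\dot\alpha'=(\hat\theta-2)\sin\alpha'$. On a box $|\alpha'|,|y|,|\hat\theta|\le\delta$ with $\delta\le1/2$ small, we have $|\dot{\hat\theta}|\le L|\alpha'|$ and $\frac{d}{dt}|\alpha'|\le-|\alpha'|$. Every solution with

$$
|\alpha'(0)|<\delta,\qquad |y(0)|<\delta,\qquad |\hat\theta(0)|+L|\alpha'(0)|<\delta
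$$

therefore stays in the box, and its state converges to the point behind the obstacle. An open set of initial conditions is trapped, although the exact-model feedback succeeds whenever $\alpha(0)\ne\pi$. The prediction error vanishes at the trap. In (17), the divergence term keeps the estimate moving there.

**Example 2.** *A plant that no fixed gain stabilizes.* Let $\mathcal U=\mathbb R$, $h=4-\|x\|^2$, $\varepsilon=0$, $\theta_{\max}=2$, and

$$
\dot x=Ax-\|x\|^2x+B(\theta_*)u,\qquad A=\begin{bmatrix}1&1\\-1&1\end{bmatrix},\qquad B(\theta)=\begin{bmatrix}1\\ \theta\end{bmatrix}.
$$

Assumption (A2) holds with $u=0$, and (A3) holds because $A$ has no real eigenvector. Every interior state is steerable. With $u=0$, the state rotates inside the disk until it meets the line spanned by $B(\theta)$. A short, large pulse then brings it close to the origin, where a local stabilizer takes over.

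Suppose that a gain $K=[k_1\ k_2]$ leaves $A+B(\theta)K$ with no eigenvalue in the open right half-plane for all $\theta\in\Theta$. The traces at $\theta=\pm2$ give $2+k_1+2|k_2|\le0$, and the determinant at $\theta=0$ gives $2+k_1+k_2\ge0$. Hence $K=[-2\ \ 0]$. The determinant is then $2\theta$, which is negative for $\theta<0$, a contradiction.

Thus every continuously differentiable static feedback that vanishes at the origin leaves the origin unstable for some parameter. Nevertheless, by Theorem 3, one of the semidefinite programs is feasible, and any of its solutions gives a safe adaptive controller with almost global exponential convergence.

## 7 Conclusion and Future Work

Treating the composite energy as the negative logarithm of a density adds one term to the update law and makes the design conditions convex. Under (A1)–(A3), these conditions are solvable whenever each model can be steered safely to the goal from every interior state. Under the rank condition, the converse holds as well. The resulting controller has $p$ states, respects the input constraints, is safe from every interior initial condition up to arrival, and reaches the goal from almost every one.

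The results have definite limits. The barrier must be common to all parameter values, and the state must be measured exactly in continuous time. The exceptional set lies in the joint space of states and estimates and may depend on $\theta_*$. The estimate need not converge. The gain produced by the existence proof may be small, which permits long transients and close approaches to the boundary. We give no degree bound for the semidefinite programs and report no numerical solution of them.

Natural next steps are degree bounds, the largest feasible adaptation gain, and sampled-data implementation. Stochastic systems are another direction, since the Fokker–Planck operator is also linear in the density.

## References

1. A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada. Control barrier functions: Theory and applications. *European Control Conference*, 2019.
2. A. J. Taylor and A. D. Ames. Adaptive safety with control barrier functions. *American Control Conference*, 2020.
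3. B. T. Lopez, J.-J. E. Slotine, and J. P. How. Robust adaptive control barrier functions: An adaptive and data-driven approach to safety. *IEEE Control Systems Letters*, 5, 2021.
4. M. Kamaldar. Composite adaptive control barrier functions for safety-critical systems with parametric uncertainty. *Int. J. Robust Nonlinear Control*, 2026. arXiv:2601.17683.
5. D. E. Koditschek and E. Rimon. Robot navigation functions on manifolds with boundary. *Advances in Applied Mathematics*, 11, 1990.
6. M. F. Reis, A. P. Aguiar, and P. Tabuada. Control barrier function-based quadratic programs introduce undesirable asymptotically stable equilibria. *IEEE Control Systems Letters*, 5, 2021.
7. C. K. Verginis and D. V. Dimarogonas. Adaptive robot navigation with collision avoidance subject to 2nd-order uncertain dynamics. *Automatica*, 123, 2021. arXiv:2005.12599.
8. P. Casau, R. G. Sanfelice, and C. Silvestre. Adaptive backstepping of synergistic hybrid feedbacks with application to obstacle avoidance. *American Control Conference*, 2019.
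9. M. Krstić and P. V. Kokotović. Control Lyapunov functions for adaptive nonlinear stabilization. *Systems & Control Letters*, 26, 1995.
10. B. T. Lopez and J.-J. Slotine. Unmatched control barrier functions: Certainty equivalence adaptive safety. arXiv:2207.13873.
11. S. Liu, K. S. Yun, J. M. Dolan, and C. Liu. Synthesis and verification of robust-adaptive safe controllers. arXiv:2311.00822.
12. I. Karafyllis and M. Krstic. Adaptive certainty-equivalence control with regulation-triggered finite-time least-squares identification, Parts I and II. arXiv:1609.03016 and arXiv:1609.03017.
13. E. Daş, D. E. J. van Wijk, T. G. Molnar, A. D. Ames, and J. W. Burdick. Robust adaptive backup control barrier functions. arXiv:2607.20842.
14. A. Dorsey, K. Garg, and A. Goel. Reach-stabilize control of control-affine systems with unknown affine parameters. arXiv:2610.11900.
15. A. Rantzer. A dual to Lyapunov's stability theorem. *Systems & Control Letters*, 42, 2001.
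16. S. Prajna, P. A. Parrilo, and A. Rantzer. Nonlinear control synthesis by convex optimization. *IEEE Trans. Automatic Control*, 49, 2004.
17. S. Prajna and A. Rantzer. Convex programs for temporal verification of nonlinear dynamical systems. *SIAM J. Control and Optimization*, 46, 2007.
18. A. Majumdar, R. Vasudevan, M. M. Tobenkin, and R. Tedrake. Convex optimization of nonlinear feedback controllers via occupation measures. arXiv:1305.7484.
19. J. Moyalan, S. S. K. S. Narayanan, and U. Vaidya. Control density function for robust safety and convergence. arXiv:2407.05133.
20. W. G. Hoover. Canonical dynamics: Equilibrium phase-space distributions. *Physical Review A*, 31, 1985.
21. D. Kusnezov, A. Bulgac, and W. Bauer. Canonical ensembles from chaos. *Annals of Physics*, 204, 1990.
22. N. M. Boffi and J.-J. E. Slotine. Implicit regularization and momentum algorithms in nonlinearly parameterized adaptive control and prediction. *Neural Computation*, 33, 2021.
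23. L. Praly, G. Bastin, J.-B. Pomet, and Z. P. Jiang. Adaptive stabilization of nonlinear systems. In *Foundations of Adaptive Control*, Springer, 1991.
24. A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control*, 12, 1974.
25. M. Putinar. Positive polynomials on compact semi-algebraic sets. *Indiana University Mathematics Journal*, 42, 1993.
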